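\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=27mm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\LF}[1]{L^{#1}_{\mathcal F}(\mathcal E)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\Large Solvability of the optimization problems\\ for conditional convex risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\\
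Guo characterized the returns that minimize conditional monotone mean--variance and proved that their truncations are unique when the payoffs form a sublattice. His theorem does not decide whether a minimizer exists, and his existence theorem for general conditional convex risk measures confines the returns to a random ball. This paper gives necessary and sufficient conditions for existence. We first treat a given market and remove the lattice hypothesis. We then prove that optimal returns exist at all arbitrage free prices, with locally uniform bounds, exactly when the payoff space has a truncation property. They exist in all arbitrage free submarkets exactly when conditional variance is dominated by conditional semivariance on the payoff space. Finally, for every risk averse conditional convex risk measure, the ball can be removed exactly when the measure is coercive on the centered payoffs. For factor models with infinitely many assets the semivariance condition takes an explicit form.

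\section{Introduction}

Random functional analysis studies modules over the algebra of random variables whose norms are themselves random variables. It suits financial decisions made with partial information, since prices, portfolio weights and risks are then all random. Hansen and Richard \cite{HR87} used conditional $L^2$--spaces in this way for mean--variance analysis, and Filipovi\'c, Kupper and Vogelpoth \cite{FKV09,FKV12} introduced the module approach to conditional risk measures. The work of Guo and his coauthors provides the separation theorems \cite{GXC09,Guo10} and the theory of $L^0$--convex compactness \cite{GZWW} needed for optimization in these spaces.

Variance is coercive on the Markowitz constraint set, but it penalizes gains as well as losses. Maccheroni, Marinacci, Rustichini and Taboga \cite{MMRT09} therefore replaced mean--variance by its monotone hull $V_\beta$. Guo \cite{Guo19} studied the conditional version of their portfolio problem on a closed submodule $M$ of payoffs. His Theorem 4.6 says that a return is optimal iff the derivative of $V_\beta$ at that return represents the prices, and that a certain truncation of the optimal return is unique if $M$ is a sublattice. It makes no assertion of existence. His Theorems 4.11 and 4.12 minimize a conditional convex risk measure at a prescribed conditional mean inside a random ball, and his Remark 4.17 notes the lack of a satisfactory existence theory.

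The existence results known to us concern the unconditional case and are of three kinds. For finitely many assets, see \cite{CMMR12} for $V_\beta$ and \cite{HK,BHK} for general risk functionals. In dynamic markets, \v Cern\'y \cite{Cer20} and \v Cern\'y, Ruf and Schweizer \cite{CRS} obtain optimizers for $V_\beta$ by admitting gains that need not be square integrable, so these optimizers need not lie in $M$. For infinitely many independent assets, R\'asonyi \cite{Ras} and Carassus and R\'asonyi \cite{CR} maximize expected utility within the payoff space under sufficient tail or moment conditions. In the opposite direction, Jin, Yan and Zhou \cite{JYZ05} showed that the mean--semivariance infimum is in general not attained in continuous time.

The aim of this paper is to determine the payoff spaces on which Guo's two problems can be solved. Theorem \ref{fixed} gives a criterion for a given market, describes all solutions and proves his uniqueness assertion for every $M$. Our main results are the following three theorems, which to our knowledge are new in the unconditional case as well. Theorem \ref{thmT} shows that $V_\beta$ has minimizers at all arbitrage free prices, with locally uniform bounds, iff $M$ has a truncation property. Sublattices and finitely generated modules both have this property. Theorem \ref{thmS} shows that minimizers exist in all arbitrage free submarkets iff variance is dominated by semivariance on $M$. If nonnegative payoffs cannot be concentrated on arbitrarily unlikely events, the same inequality is equivalent to solvability in $M$ itself at all arbitrage free prices. Theorem \ref{ball} decides when the ball in Guo's second problem can be removed. As an illustration, a market of independent lognormal assets has optimal returns at all arbitrage free prices iff the volatilities are bounded.

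Several ideas come from earlier work. The reduction of $V_\beta$ to truncated quadratic utility is due to \cite{CMMR12,Cer20}, and the link with the nonnegative pricing kernel of least norm goes back to Hansen and Jagannathan \cite{HJ91}. The unconditional uniqueness statement is implicit in these papers. The resulting equation also occurs in constrained interpolation \cite{MSSW85,CDW90}, and the criterion in Theorem \ref{fixed} is a conditional form of Gale's bounded steepness \cite{Gale67}. For asymptotes of convex sets in reflexive Banach spaces see \cite{ETZ05}; we claim no novelty for the unconditional case of Theorem \ref{asym}. For category arguments on convex sets without interior see \cite{Noll90}.

Section \ref{s2} collects the tools from random functional analysis and proves a nonattainment theorem for $L^0$--convex functions. Section \ref{s3} introduces the conditions on the payoff space, relates them to coercivity and computes them for factor models. Section \ref{s4} states and proves the optimization results.

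\section{Some tools from random functional analysis and random convex analysis}\label{s2}

We fix a probability space $(\Omega,\mathcal E,P)$ and a $\sigma$--subalgebra $\F$ of $\mathcal E$. The symbols $L^0$, $\bar L^0$, $L^0_+$ and $L^0_{++}$ denote the classes of real, extended real, nonnegative and strictly positive $\F$--measurable random variables. Essential suprema and infima are written $\bigvee$ and $\bigwedge$, and $(\xi>\eta)$ is the event on which $\xi$ exceeds $\eta$. \emph{Unless an event is named, an inequality, strict or not, holds almost surely (briefly, a.s.) on $\Omega$.}

Put $\|x\|_p=E[|x|^p|\F]^{1/p}$, $\|x\|=\|x\|_2$ and $\ip xy=E[xy|\F]$, and write $D[x|\F]$ for the conditional variance. The $\mathcal E$--measurable $x$ with $\|x\|_p<\infty$ form the random normed module $\LF p$. We always take $1<p<\infty$ and denote the conjugate exponent by $p'$. We use the $(\eps,\lambda)$--topology, in which $x_n\to x$ iff $\|x_n-x\|_p\to0$ in probability. It is completely metrizable. Closed submodules of $\LF2$ admit orthogonal projections and the Riesz representation \cite{HR87}.

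A set $G$ is \emph{a.s. bounded} if $\bigvee_{x\in G}\|x\|_p<\infty$. It is \emph{$\sigma$--stable} if $\sum_nI_{A_n}x_n\in G$ for all $x_n\in G$ and all countable partitions $\{A_n\}\subset\F$ of $\Omega$. Convexity with coefficients in $L^0$ is called $L^0$--convexity. Closed $L^0$--convex sets are $\sigma$--stable. A function $f$ with values in $\bar L^0$ is \emph{proper} if $f>-\infty$ everywhere and $f(x)\in L^0$ for some $x$. It is \emph{lower semicontinuous} if $\{f\le c\}$ is closed for each $c\in L^0$. Every proper $L^0$--convex function is \emph{local}: $f(x)=f(y)$ on $A\in\F$ whenever $x=y$ on $A$.

Two standard devices will be used often. The first is \emph{gluing}: if $h$ is local on a $\sigma$--stable set $G$ and $\xi<\bigvee_Gh$, then $h(x)>\xi$ for some $x\in G$. Indeed, take a sequence that realizes the supremum and use at each $\omega$ its first term with $h>\xi$. The same applies to infima. The second is \emph{restriction} to a nonnull $A\in\F$: we replace $P$ by $P(\cdot|A)$ and restrict all random variables to $A$.

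The next two propositions are recalled in \cite[Theorem 2.16, Propositions 3.1 and 4.16, Corollary 4.15]{Guo19}.

\begin{proposition}[\cite{GXC09,Guo10}]\label{sep}
Let $C\subset\LF p$ be nonempty, closed and $L^0$--convex, let $x\in\LF p$, and put $d=\bigwedge_{z\in C}\|x-z\|_p$. Then $d=0$ iff $x\in C$. There is $y\in\LF{p'}$ with $\ip xy\ge\bigvee_{z\in C}\ip zy$, the inequality being strict on $(d>0)$.
\end{proposition}

\begin{proposition}[\cite{GZWW}]\label{min}
A proper lower semicontinuous $L^0$--convex function on a closed, a.s. bounded, $L^0$--convex subset of $\LF p$ attains its infimum.
\end{proposition}

\begin{lemma}\label{baire}
Let $X$ be a nonempty complete metric space. For $n\ge1$ let $h_n:X\to\bar L^0$ be the supremum of a sequence of continuous maps from $X$ to $L^0$. If each set $\{x:h_n(x)>0\}$ is dense, then these sets have a common point.
\end{lemma}

\begin{proof}
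We may take the sequences nondecreasing. If $g:X\to L^0$ is continuous, then $x\mapsto P(g(x)>0)$ is lower semicontinuous. Hence so is $x\mapsto P(h_n(x)>0)$. Apply Baire's theorem to the dense open sets $\{x:P(h_n(x)>0)>1-1/k\}$.
\end{proof}

The following theorem is a converse to Proposition \ref{min}.

\begin{theorem}\label{asym}
Let $f$ be a proper lower semicontinuous $L^0$--convex function on a closed submodule $N$ of $\LF p$. Let $a\in N$ and $c\in L^0$ satisfy $f(0)\le c<f(a)$ and $f(2a)<\infty$, and put $C=\{x\in N:f(x)\le c\}$. Suppose that
\begin{enumerate}[(i)]
\item $\bigvee_{x\in C}\|x\|_p=+\infty$;
\item if $nx\in C$ for all $n\ge1$, then $x=0$.
\end{enumerate}
Then there is $y\in\LF{p'}$ with $\ip ay=1$ and $\ip xy<1$ for all $x\in C$, such that the infimum of $f$ on $H=\{x\in N:\ip xy=1\}$ equals $c$, while $f(x)>c$ for every $x\in H$.
\end{theorem}

\begin{proof}
Put $\sigma(y)=\bigvee_{x\in C}\ip xy$, which is nonnegative since $0\in C$, and define
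\[
\Gamma=\{y\in\LF{p'}:\sigma(y)<\infty\},\qquad Y=\{y\in\LF{p'}:\ip ay=1,\ \sigma(y)\le1\}.
\]
Then $\Gamma$ is a $\sigma$--stable $L^0$--convex cone, and $Y$ is closed and $L^0$--convex.

\emph{Step 1: $\Gamma$ is dense.} Otherwise Proposition \ref{sep}, applied to the closure of this cone, gives a nonzero $x\in\LF p$ with $\ip xy\le0$ for all $y\in\Gamma$. By (ii), $nx\notin C$ for some $n$. Separation now gives $y$ with $\ip{nx}y\ge\sigma(y)\ge0$, the first inequality being strict on a nonnull event. Then $y\in\Gamma$, a contradiction. By gluing, every point lies within any prescribed distance in $L^0_{++}$ of a point of $\Gamma$.

\emph{Step 2: $Y\neq\emptyset$ and $\{y\in Y:\sigma(y)<1\}$ is dense in $Y$.} Let $A$ be the event on which the distance from $a$ to $C$ vanishes. Then $I_Aa\in C$, so $f(a)\le c$ on $A$ and $A$ is null. Separation and normalization give $y_0\in Y$ with $\sigma(y_0)<1$. Any $y\in Y$ is the limit of $(1-t)y+ty_0$ as $t\downarrow0$.

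\emph{Step 3: $\{y\in Y:\sigma(y)=1\}$ is dense in $Y$.} Fix $y\in Y$ and $\eps\in L^0_{++}$ with $4\eps\|a\|_p\le1$. Choose $y'\in\Gamma$ with $\|y+y'\|_{p'}\le\eps/4$. By (i), choose $x\in C$ with $\eps\|x\|_p/2\ge\sigma(y')+2$. Put $g=\operatorname{sgn}(x)|x|^{p-1}/\|x\|_p^{p-1}$, and choose $y''\in\Gamma$ with $\|y''-y-\eps g\|_{p'}\le\eps/4$. Then $\|y''-y\|_{p'}\le2\eps$, so $|\ip a{y''}-1|\le1/2$, and
\[
\ip x{y''}\ge\ip xy+\tfrac34\eps\|x\|_p\ge-\sigma(y')+\tfrac12\eps\|x\|_p\ge2 .
\]
Thus $u=y''/\ip a{y''}$ satisfies
\[
\ip au=1,\qquad1<\sigma(u)<\infty,\qquad\|u-y\|_{p'}\le4\eps(1+\|a\|_p\|y\|_{p'}).
\]
Write $y_\mu=y+\mu(u-y)$. The set of $\mu\in L^0$ with $0\le\mu\le1$ and $y_\mu\in Y$ is closed and directed upwards. It therefore contains its supremum $\lambda$, and $\lambda<1$ because $\sigma(u)>1$. For $\tau=(1-\sigma(y_\lambda))/\sigma(u)$ we have $\sigma((1-\tau)y_\lambda+\tau u)\le1$. Hence $\lambda+\tau(1-\lambda)\le\lambda$, so $\tau=0$ and $\sigma(y_\lambda)=1$. Since $\eps$ can be arbitrarily small, the claim follows.

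\emph{Step 4.} The maps $s_n(y)=\bigvee\{\ip xy:x\in C,\ \|x\|_p\le n\}$ are $n$--Lipschitz. They increase to $\sigma$, because $I_{(\|x\|_p\le n)}x\in C$ for $x\in C$. Apply Lemma \ref{baire} on $Y$ to the maps $1-s_n$ and $\sigma-1+1/n$. We obtain $y\in Y$ with $\sigma(y)=1$ and $s_n(y)<1$ for all $n$. Hence $\ip xy<1$ for every $x\in C$.

If $x\in H$ and $A=(f(x)\le c)$, then $I_Ax\in C$, so $A$ is null. On the other hand, for real $0<\delta<1$ gluing gives $x\in C$ with $s:=\ip xy>1-\delta$. Put $t=(1-s)/(2-s)$, so that $0<t<\delta$. The point $(1-t)x+2ta$ lies in $H$, and the value of $f$ there is at most $c+\delta|f(2a)-c|$. Let $\delta\downarrow0$.
\end{proof}

\section{On payoff spaces and the coercivity of conditional convex risk measures}\label{s3}

A \emph{payoff space} is a closed submodule $M$ of $\LF p$ containing $L^0$. We write
\[
M_0=\{x\in M:E[x|\F]=0\},\qquad M_+=\{v\in M:v\ge0\}.
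\]

\begin{definition}\label{props}
Let $M$ be a payoff space, with $p=2$ in (1) and (2).
\begin{enumerate}[(1)]
\item $M$ has the \emph{truncation property} (T) if there is $K\in L^0_+$ such that every $m\in M$ admits $m'\in M$ with
\[
m\le m'\le m^+,\qquad\|m'\|\le K(\|m^+\|+\|m\|_1).
\]
\item $M$ has the \emph{semivariance property} (S) if there is $K\in L^0_+$ such that $\|x\|\le K\|x^-\|$ for all $x\in M_0$.
\item $M$ has \emph{no rare claims} if there is $\alpha\in L^0_{++}$ such that $P(v>0|\F)\ge\alpha$ on $(\|v\|_1>0)$ for all $v\in M_+$.
\end{enumerate}
\end{definition}

Every sublattice has (T), with $m'=m^+$. Property (S) says that the conditional variance of each payoff is at most $K^2$ times its conditional lower semivariance. By homogeneity, it holds iff $\{x\in M_0:\|x^-\|\le1\}$ is a.s. bounded.

\begin{lemma}\label{basic}
Let $M$ be a payoff space in $\LF2$.
\begin{enumerate}[(1)]
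\item If $M$ has {\rm(S)}, then it has {\rm(T)} and no rare claims.
\item If $M$ fails {\rm(S)}, then after restriction to a nonnull event there are $x_n\in M_0$ with $\|x_n\|=1$ and $\|x_n^-\|\le1/n$. For each $y\in\LF2$, both $\ip{x_n}y$ and $\|\,|x_n|\wedge|y|\,\|$ tend to $0$ a.s.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $m\in M$ and $e=E[m|\F]$. Apply (S) to $e-m$, whose negative part is at most $m^++|e|$. This gives $\|m\|\le(K+1)(\|m^+\|+\|m\|_1)$, so (T) holds with $m'=m$. For $m=-v$ with $v\in M_+$ it gives $\|v\|\le(K+1)\|v\|_1\le(K+1)\|v\|P(v>0|\F)^{1/2}$.

(2) Restrict to the event on which $\bigvee\{\|x\|:x\in M_0,\ \|x^-\|\le1\}$ is infinite, glue and normalize. Since $\|x_n\|_1=2\|x_n^-\|_1\le2/n$, for every real $l>0$ we have
\[
|\ip{x_n}y|\le2l/n+\|yI_{(|y|>l)}\|,\qquad\|\,|x_n|\wedge|y|\,\|^2\le2l/n+\|yI_{(|y|>l)}\|^2 .
\]
Let $n\to\infty$ and then $l\to\infty$.
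\end{proof}

A \emph{conditional convex risk measure} is a proper lower semicontinuous $L^0$--convex function $\rho$ on $\LF p$ that is nonincreasing and satisfies $\rho(x+\xi)=\rho(x)-\xi$ for $\xi\in L^0$.

\begin{definition}
Such a $\rho$ is \emph{risk averse} if $\rho(0)=0$ and $\rho(x)>0$ on $(\|x\|_p>0)$ whenever $E[x|\F]=0$. Put $C_c=\{x\in M_0:\rho(x)\le c\}$. We call a risk averse $\rho$ \emph{coercive on $M_0$} if $C_1$ is a.s. bounded.
\end{definition}

Risk aversion is the conditional form of strict expectation boundedness \cite{RUZ06}. The level $1$ plays no special role, since convexity gives
\begin{equation}\label{levels}
(c\wedge1)C_1\subset C_c\subset(c\vee1)C_1\qquad(c\in L^0_{++}).
\end{equation}

For $\gamma>0$, the conditional entropic risk measure is $\rho_\gamma(x)=\frac1\gamma\ln E[e^{-\gamma x}|\F]$. It is risk averse by Jensen's inequality. For $\beta>0$, the conditional monotone mean--variance $V_\beta$ is a conditional convex risk measure on $\LF2$ with the following description \cite[Lemma 3.9 and Theorem 3.10]{Guo19}. There is a unique $k_x\in L^0$ with $E[(k_x-x)^+|\F]=1/\beta$, and
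\begin{equation}\label{V1}
V_\beta(x)=-E[x\wedge k_x|\F]+\frac\beta2D[x\wedge k_x|\F]=\frac1{2\beta}-k_x+\frac\beta2\|(k_x-x)^+\|^2 .
\end{equation}
If $E[x|\F]=0$, both terms of the middle expression are nonnegative, and they vanish together only where $x=0$. So $V_\beta$ is risk averse. The equation for $k_x$ is the first order condition of the convex problem
\begin{equation}\label{V2}
V_\beta(x)=\min_{k\in L^0}\Big\{\frac1{2\beta}-k+\frac\beta2\|(k-x)^+\|^2\Big\}.
\end{equation}
For $q\ge0$ we have $\frac\beta2\|(k-x)^+\|^2\ge\ip{k-x}q-\frac1{2\beta}\|q\|^2$. Therefore
\begin{equation}\label{V3}
V_\beta(x)\ge-\ip xq-\frac1{2\beta}\|q\|^2\qquad\text{whenever }q\ge0\text{ and }E[q|\F]=1 .
\end{equation}

\begin{proposition}\label{coer}
$V_\beta$ is coercive on $M_0$ iff $M$ has {\rm(S)}. The measure $\rho_\gamma$ is coercive on $M_0$ iff $W=\{x\in M_0:E[e^{x^-}|\F]\le2\}$ is a.s. bounded in $\LF p$.
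\end{proposition}

\begin{proof}
Taking $k=1/\beta$ in \eqref{V2} gives $V_\beta(x)\le\|x^-\|+\frac\beta2\|x^-\|^2$. By \eqref{levels}, coercivity implies (S). Conversely, let $x\in M_0$ and $V_\beta(x)\le1$. Then $k_x=E[k_x-x|\F]\le1/\beta$, and \eqref{V1} gives $k_x\ge-1$ and $\frac\beta2\|(k_x-x)^+\|^2\le1+\frac1{2\beta}$. Since $x^-\le(k_x-x)^++1$, the norm $\|x^-\|$ is bounded in terms of $\beta$ alone. So (S) implies coercivity.

If $x\in W$, then $\rho_\gamma(x/\gamma)\le\gamma^{-1}\ln2$. If $x\in M_0$ and $\rho_\gamma(x)\le1$, then $E[e^{\gamma x^-}|\F]\le1+e^\gamma$, so $\gamma e^{-\gamma}x\in W$ by convexity. Now use \eqref{levels}.
\end{proof}

We next compute (S) for factor models.

\begin{proposition}\label{factor}
Let $f_1,\dots,f_d\in\LF2$ be arbitrary. Let $\{\zeta_n\}$ be a countable, possibly empty, family that is conditionally independent given $\F$, with $E[\zeta_n|\F]=0$ and $\|\zeta_n\|=1$. The payoff space $M$ generated by the $f_i$ and the $\zeta_n$ has {\rm(S)} iff there is $\delta\in L^0_{++}$ with
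\begin{equation}\label{twosided}
\|\zeta_n^+\|\wedge\|\zeta_n^-\|\ge\delta\qquad\text{for all }n.
\end{equation}
In particular, every finitely generated payoff space has {\rm(S)}.
\end{proposition}

\begin{proof}
For necessity, apply (S) to $\pm\zeta_n$. For sufficiency, consider a finite sum $S=\sum X_i$ with $X_i=a_i\zeta_i$ and $a_i\in L^0$. Put $S_i=S-X_i$, and take $\eta\in L^0_{++}$ with $\eta\ge\|S^+\|$. By Jensen's inequality, $\|S_i^-\|_1=\|S_i^+\|_1\le\|S^+\|_1\le\eta$. Hence the events $(S_i\ge-2\eta)$ and $(|S_i|\le4\eta)$ each have conditional probability at least $1/2$. For a nondecreasing $1$--Lipschitz function $h$, possibly depending on $\eta$, conditional independence gives
\[
E[Sh(S)|\F]=\sum_iE\big[X_i\big(h(S_i+X_i)-h(S_i)\big)\,\big|\,\F\big],
\]
and the integrands on the right are nonnegative.

First take $h(s)=s^+$. The increment of $h$ is at least $X_i/2$ when $X_i>4\eta$ and $S_i\ge-2\eta$. Thus $\sum E[X_i^2I_{(X_i>4\eta)}|\F]\le4\eta^2$. Next take $h(s)=(s\wedge8\eta)\vee(-8\eta)$. The left side is at most $16\eta^2$, and the increment equals $X_i$ when $|X_i|\le4\eta$ and $|S_i|\le4\eta$. Thus $\sum E[X_i^2I_{(|X_i|\le4\eta)}|\F]\le32\eta^2$. Adding these estimates gives
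\[
\delta^2\|S\|^2\le\sum\|X_i^+\|^2\le36\eta^2 .
\]
Let $\eta\downarrow\|S^+\|$, replace $S$ by $-S$ and pass to limits. We get $\delta\|x\|\le6\|x^-\|$ on the closed submodule $N$ generated by the $\zeta_n$.

The Gram--Schmidt process gives $e_1,\dots,e_d$ such that $x-\sum\ip x{e_i}e_i\in N$ for every $x\in M_0$. If (S) failed, take $x_n$ from Lemma \ref{basic}(2). On a nonnull event, the elements $x_n'=x_n-\sum\ip{x_n}{e_i}e_i$ of $N$ would satisfy $\|x_n'\|\to1$ and $\|(x_n')^-\|\to0$. This contradicts the last inequality.
\end{proof}

\section{Existence and uniqueness of optimal returns}\label{s4}

Fix a payoff space $M$ and a risk--free return $r^f\in L^0_{++}$.

\begin{definition}
A \emph{pricing function} is a continuous module homomorphism $\pi:M\to L^0$ with $\pi(r^f)=1$. It is \emph{arbitrage free} if $\pi(v)>0$ on $(\|v\|_1>0)$ for each $v\in M_+$. We put $R_\pi=\{x\in M:\pi(x)=1\}$ and $Z_\pi=\{x\in M:\pi(x)=0\}$.
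\end{definition}

Until Problem \ref{P2} we take $p=2$, and $\Pi$ denotes the orthogonal projection onto $M$. The formula $r^f\pi(x)=\ip x\psi$ identifies the pricing functions with the elements $\psi\in M$ such that $E[\psi|\F]=1$. The choice $\psi=1$ is the \emph{risk neutral} pricing function. A \emph{kernel} of $\pi$ is any $q\in\LF2$ with $\Pi q=\psi$. If a nonnegative kernel exists, then by Proposition \ref{min} and the parallelogram law there is exactly one of least norm, which we denote by $q^*$.

\begin{problem}[{\cite[Problem 4.5]{Guo19}}]\label{P1}
Find $x\in R_\pi$ with $V_\beta(x)=\bigwedge_{R_\pi}V_\beta$.
\end{problem}

We begin with a given market. No lattice or no--arbitrage hypothesis is needed here.

\begin{theorem}\label{fixed}
Problem \ref{P1} has a solution iff $\pi$ has a nonnegative kernel and there is $\xi\in L^0_+$ such that
\begin{equation}\label{steep}
\|q^*\|^2\le\|q\|^2+2\xi\|q^-\|\qquad\text{for every kernel $q$ of $\pi$}.
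\end{equation}
In that case put $k^*=r^f+\|q^*\|^2/\beta$. The solutions are exactly the $x\in R_\pi$ with $x\ge k^*-q^*/\beta$, and all of them satisfy $k_x=k^*$ and $x\wedge k_x=k^*-q^*/\beta$.
\end{theorem}

\begin{example}\label{hyper}
Absence of arbitrage does not ensure existence, even when $M$ has codimension one. Let $\F$ be trivial, let $P$ be uniform on $[-1,1]$, and put $h(\omega)=\operatorname{sgn}\omega$ and $M=h^\perp$. Let $\pi$ have the bounded, strictly positive kernel $q=|\omega|(2+h)$. Its kernels are the functions $q+th$, and only $q$ is nonnegative. A solution would satisfy $x\wedge k^*=k^*-q/\beta<k^*$, whence $x=k^*-q/\beta$ and $q\in M$. But $E[qh]=1/2$.
\end{example}

The next two theorems characterize solvability through the payoff space alone. We call Problem \ref{P1} \emph{boundedly solvable near} a pricing function $\psi_0$ if there are $\eps,b\in L^0_{++}$ such that, for every arbitrage free $\psi$ with $\|\psi-\psi_0\|\le\eps$, it has a solution $x$ with $\|x\|\le b$.

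\begin{theorem}\label{thmT}
The following are equivalent:
\begin{enumerate}[(1)]
\item $M$ has {\rm(T)};
\item Problem \ref{P1} is solvable at every arbitrage free pricing function and boundedly solvable near it;
\item Problem \ref{P1} is boundedly solvable near the risk neutral pricing function.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmS}
The following are equivalent:
\begin{enumerate}[(1)]
\item $M$ has {\rm(S)};
\item Problem \ref{P1} is solvable for every payoff space $N\subset M$ and every arbitrage free pricing function on $N$;
\item $M$ has no rare claims, and Problem \ref{P1} is solvable in $M$ for every arbitrage free pricing function that has a nonnegative kernel.
\end{enumerate}
Let $\pi_0$ be any one arbitrage free pricing function on $M$ such that $|E[z_0|\F]|>0$ for some $z_0\in Z_{\pi_0}$. Then these conditions are also equivalent to:
\begin{enumerate}[(1)]
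\setcounter{enumi}{3}
\item Problem \ref{P1} is solvable for the restriction of $\pi_0$ to every payoff space of the form $N=\{x\in M:\ip xy=0\}$, where $y\in\LF2$ and $E[y|\F]=0$.
\end{enumerate}
\end{theorem}

The condition on $z_0$ is Assumption 4.8 of \cite{Guo19}. It cannot be omitted, since at risk neutral prices $r^f$ is optimal in every submarket.

The proofs need two lemmas. For $q\in\LF2$ define
\[
J_q(m)=\tfrac12\|m^+\|^2-\ip mq\qquad(m\in M).
\]
This function depends only on $\Pi q$, and $J_{eq}(em)=e^2J_q(m)$ for $e\in L^0_{++}$. For $u,m\in M$, the corresponding inequalities between real numbers give
\begin{equation}\label{breg}
\tfrac12\|u^+-m^+\|^2\le J_q(u)-J_q(m)-\ip{u-m}{m^+-q}\le\tfrac12\|u-m\|^2 .
\end{equation}

\begin{lemma}\label{red}
An element $m\in M$ minimizes $J_q$ iff $\Pi m^+=\Pi q$. The map $x\mapsto m=\beta(k_x-x)$ is a bijection from the solutions of Problem \ref{P1} onto the minimizers of $J_\psi$. Under this map,
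\[
k_x=r^f+\|m^+\|^2/\beta,\qquad\beta\|x-r^f\|\le\|m\|^2+\|m\|,\qquad\|m\|\le1+2\beta\|x-r^f\|.
\]
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{breg}; for necessity take $u=m-\Pi(m^+-q)$. The map $(k,x)\mapsto m=\beta(k-x)$ is a bijection from $L^0\times R_\pi$ onto $M$, with $k=r^f+\ip m\psi/\beta$. It turns the expression in braces in \eqref{V2} into $\frac1{2\beta}-r^f+\frac1\beta J_\psi(m)$. For a minimizer $m$ we have $E[m^+|\F]=\ip1\psi=1$, so $k=k_x$. This proves the second assertion. Moreover $\ip m\psi=\|m^+\|^2$, which gives the formula for $k_x$ and the identity $\beta(x-r^f)=\|m^+\|^2-m$. Since $E[m|\F]\le1$, this identity implies $\|m^+\|^2\le1+\beta\|x-r^f\|$. Both estimates follow.
\end{proof}

For $r\in L^0_{++}$ let $j_r(q)$ be the minimum of $J_q$ on $B_r=\{m\in M:\|m\|\le r\}$. Then $|j_r(q)-j_r(q')|\le r\|q-q'\|$. Put
\[
\Delta_r(q)=j_r(q)-\bigwedge_MJ_q=\bigvee_{n\ge1}\big(j_r(q)-j_n(q)\big)\ge0 .
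\]
If $m$ minimizes $J_q$, then $\Delta_r(q)=0$ on $(\|m\|\le r)$. The next lemma turns a bound on minimizers into an order relation.

\begin{lemma}\label{order}
Let $m\in M$ and $r,\eps\in L^0_{++}$. There are $u\in B_r$ and $\eta\in\LF2$, with $\eta\ge0$ and $\|\eta\|\le\eps$, such that
\[
m\le u\le m^+\qquad\text{on }(\Delta_r(m^++\eta)=0).
\]
\end{lemma}

\begin{proof}
Put $t=\eps/(\|m\|+r)$. Let $u$ minimize $J_{m^+}(u)+\frac t2\|(m-u)^+\|^2$ on $B_r$, and put $\eta=t(m-u)^+$ and $q=m^++\eta$. Then $\|\eta\|\le\eps$. Differentiation along segments gives $\ip{v-u}{u^+-q}\ge0$ for $v\in B_r$, so $J_q(u)=j_r(q)$ by \eqref{breg}. On $(\Delta_r(q)=0)$ we therefore have, again by \eqref{breg},
\[
0\ge J_q(u)-J_q(m)\ge\tfrac12\|u^+-m^+\|^2+t\|(m-u)^+\|^2 .
\]
Thus $u\ge m$ and $u^+=m^+$ on this event.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Let $m$ minimize $J_\psi$, so that $m^+$ is a nonnegative kernel. Every kernel $q$ satisfies $\ip mq=\|m^+\|^2$, and hence
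\[
\|q\|^2=\|m^+\|^2+\|q-m^+\|^2+2\ip{m^-}q .
\]
It follows that $m^+=q^*$ and that \eqref{steep} holds with $\xi=\|m^-\|$. By Lemma \ref{red}, every solution satisfies $k_x=k^*$ and $x\ge x\wedge k_x=k^*-q^*/\beta$.

If $x\in R_\pi$ and $x\ge k^*-q^*/\beta$, put $m=\beta(k^*-x)$. Then $m\le q^*$ and $\ip m{q^*}=\beta(k^*-r^f)=\|q^*\|^2$. So $(q^*-m)q^*=0$, which gives $m^+=q^*$. Thus $x$ is a solution.

Finally, assume \eqref{steep}. Let $u$ minimize $\frac12\|u-\Pi u\|^2+\ip u\psi$ on $\{v\in\LF2:v\ge0,\ \|v\|\le\xi\}$. Then $q=\psi+u-\Pi u$ is a kernel, and the first order condition says that $\ip uq\le\ip vq$ for all $v$ in this set. Taking $v=\xi q^-/\|q^-\|$, with $0/0=0$, gives $\ip uq\le-\xi\|q^-\|$. Since $q-u\in M$ is orthogonal to $q^*-q$,
\begin{align*}
\|q^*\|^2&=\|q\|^2+\|q^*-q\|^2+2\ip u{q^*-q}\\
&\ge\|q\|^2+2\xi\|q^-\|+\|q^*-q\|^2+2\ip u{q^*}.
\end{align*}
By \eqref{steep}, $q=q^*$ and $uq^*=0$. Hence $m=q^*-u$ belongs to $M$ and $m^+=q^*$. Lemma \ref{red} gives a solution.
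\end{proof}

\begin{proof}[Proof of Theorem \ref{thmT}]
(1)$\Rightarrow$(2). Assume $K\ge1$, and call $m\in M$ \emph{tight} if $\|m\|\le K(\|m^+\|+\|m\|_1)$. The tight elements form a $\sigma$--stable set that contains $1$ and is invariant under multiplication by $L^0_+$. Given $m\in M$, let $m'$ be the element of least norm in $\{u\in M:m\le u\le m^+\}$. Applying (T) to $m'$ produces another element of this set, so $m'$ is tight. Also $J_\psi(m')\le J_\psi(m)$ for every arbitrage free $\psi$.

Let $\psi_0$ be arbitrage free, and define $\eps$ by
\[
2\eps=\bigwedge\{\|m^+\|+\ip m{\psi_0}^-:m\text{ tight},\ \|m\|=1\}.
\]
We claim that $\eps>0$. Otherwise restrict to a nonnull event on which $\eps=0$ and $\|\psi_0\|$ is bounded. Gluing gives tight $m_n$ with $\|m_n\|=1$ and $\|m_n^+\|+\ip{m_n}{\psi_0}^-\le1/n$. By tightness,
\[
E[m_n|\F]=2\|m_n^+\|_1-\|m_n\|_1\le3/n-1/K .
\]
A subsequence converges weakly in the ordinary Hilbert space $L^2(\mathcal E)$, in which $M\cap L^2(\mathcal E)$ is a closed subspace. Its limit $m\in M$ satisfies $m\le0$, $E[m]<0$ and $E[m\psi_0]\ge0$. Then $-m$ is an arbitrage, which proves the claim. By homogeneity,
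\begin{equation}\label{tight}
2\eps\|m\|\le\|m^+\|+\ip m{\psi_0}^-\qquad\text{for all tight }m.
\end{equation}

Now let $\psi$ be arbitrage free with $\|\psi-\psi_0\|\le\eps$, and let $m$ be tight with $J_\psi(m)\le0$. Then $\ip m\psi\ge\frac12\|m^+\|^2\ge0$, so $\ip m{\psi_0}^-\le\eps\|m\|$. By \eqref{tight}, $\eps^2\|m\|^2\le\|m^+\|^2\le2\|m\|\|\psi\|$. Hence
\[
\|m\|\le r:=2(\|\psi_0\|+\eps)/\eps^2 .
\]
An arbitrary $m\in M$ can be multiplied by the indicator of $(J_\psi(m)\le0)$ and then replaced by a tight element, and neither step increases $J_\psi$. So a minimizer of $J_\psi$ on $B_r$ minimizes it on $M$. Lemma \ref{red} gives (2).

(2)$\Rightarrow$(3) is clear.

(3)$\Rightarrow$(1). Take $\eps$ from (3) and put $\delta=(\eps\wedge1)/6$. Suppose that $q>0$ and $\|q-1\|\le3\delta$. Then $e=E[q|\F]$ lies between $1/2$ and $3/2$, and $\psi=\Pi q/e$ is arbitrage free with $\|\psi-1\|\le\|q-e\|/e\le\eps$. By Lemma \ref{red} and homogeneity, there is $r\in L^0_{++}$, independent of $q$, with $\Delta_r(q)=0$. Applying this to $q+\delta/k$ and using the continuity of $j_r-j_n$, we obtain
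\begin{equation}\label{zero}
\Delta_r(q)=0\qquad\text{whenever }q\ge0\text{ and }\|q-1\|\le2\delta .
\end{equation}
Let $m\in M$ satisfy $\|m^+\|+\|m\|_1\le\delta^2/4$. Then
\[
\|(1+m)^+-1\|\le\|m^+\|+\|m^-\wedge1\|\le\|m^+\|+\|m\|_1^{1/2}\le\delta .
\]
Apply Lemma \ref{order} to $1+m$, with $\delta$ in place of $\eps$. By \eqref{zero}, we get $u\in B_r$ with $1+m\le u\le(1+m)^+\le1+m^+$. Thus $m'=u-1$ satisfies $m\le m'\le m^+$ and $\|m'\|\le r+1$. By homogeneity, (T) holds with $K=4(r+1)/\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmS}]
Property (S) passes to smaller payoff spaces. So Lemma \ref{basic}(1) and Theorem \ref{thmT} show that (1) implies (2), (3) and (4).

For the converses, suppose that (S) fails. Each of (2), (3) and (4) is inherited under restriction to an event $A\in\F$: off $A$, extend $N$ by $M$, $\psi$ by $1$ and $y$ by $0$, and use locality. We may therefore assume that the sequence $\{x_n\}$ of Lemma \ref{basic}(2) exists on $\Omega$.

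\emph{Conditions (4) and (2) fail.} Let $\psi_0$ represent $\pi_0$, and scale $z_0$ so that $E[z_0|\F]=1$. Put $t=1/(\beta\|z_0\|^2)$ and $\bar z=tz_0$. Taking $k=t+1/\beta$ in \eqref{V2} gives
\[
V_\beta(\bar z)\le-t+\tfrac\beta2D[\bar z|\F]\le-t/2 .
\]
We apply Theorem \ref{asym} on $Z_{\pi_0}$, with $f(z)=V_\beta(\bar z+z)$, $a=-\bar z$ and $c=-t/4$. Here $f$ is finite and $f(0)<c<0=f(a)$.

To check (i), put $z_n=x_n-\ip{x_n}{\psi_0}\in Z_{\pi_0}$. Then $\|z_n\|\ge1$, and $\|z_n^-\|\to0$ a.s. For real $s>0$ and $k=k_{\bar z}$, formula \eqref{V2} gives
\[
f(sz_n)\le\frac1{2\beta}-k+\frac\beta2\big(\|(k-\bar z)^+\|+s\|z_n^-\|\big)^2\longrightarrow f(0)<c .
\]
So the events $A_n=(f(sz_n)\le c)$ cover $\Omega$, and $I_{A_n}sz_n\in C$. As $s$ is arbitrary, (i) holds.

To check (ii), suppose $f(nz)\le c$ for all $n$. By \eqref{V3}, $\ip zq\ge0$ for all $q\ge0$ with $E[q|\F]=1$. Take $q$ proportional to $z^-+s$ and let $s\downarrow0$. This gives $z\ge0$, and absence of arbitrage gives $z=0$.

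Let $y$ and $H$ be given by Theorem \ref{asym}. Since $\ip{\bar z}y=-1$, we have $\bar z+H=\{z\in Z_{\pi_0}:\ip zy=0\}$. Put $y_1=y-E[y|\F]\psi_0$ and $N=\{x\in M:\ip x{y_1}=0\}$. Then $E[y_1|\F]=0$, and the returns in $N$ form the set $r^f+\bar z+H$. On this set the infimum of $V_\beta$ is $c-r^f$ and is not attained. So (4) fails.

To see that (2) fails, it remains to exhibit one admissible $\pi_0$. Take a kernel $q$ proportional to $1+x_1^-$, with $E[q|\F]=1$. It is strictly positive and $\ip{x_1}q<0$, so $z_0=x_1-\ip{x_1}q$ has the required property.

\emph{Condition (3) fails.} Suppose it holds. Take $\alpha\le1$ from Definition \ref{props}(3) and put $\delta=\sqrt\alpha/2$. Let $Q=\{q\ge0:\|q-1\|\le\delta\}$. For $q\in Q$ we have $E[q|\F]\ge1/2$ and $P(q=0|\F)\le\delta^2<\alpha$. Consequently
\begin{equation}\label{pos}
\ip vq>0\ \text{ on }(\|v\|>0)\qquad(v\in M_+,\ q\in Q).
\end{equation}
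By (3), Lemma \ref{red} and homogeneity, $J_q$ has a minimizer for every $q\in Q$.

Let $X\subset Q$ be the closure of $X_0=\{m^+:m\in M,\ \|m^+-1\|<\delta\}$. We claim that $\{q\in X:\Delta_r(q)>0\}$ is dense in $X$ for each integer $r\ge1$. Fix $m\in M$ with $m^+\in X_0$, and fix $\eps\in L^0_{++}$ with $\|m^+-1\|+2\eps<\delta$. Put $\theta=r+1+\|m\|$. Then $\|m-\theta x_n\|>r$ and
\[
|(m-\theta x_n)^+-m^+|\le\theta x_n^-+m^+\wedge\theta x_n^+ .
\]
The norm of the right side tends to $0$ a.s. by Lemma \ref{basic}(2). Gluing gives $m_1\in M$ with $\|m_1\|>r$ and $\|m_1^+-m^+\|\le\eps$.

Apply Lemma \ref{order} to $m_1$ to obtain $u\in B_r$ and $\eta\ge0$ with $\|\eta\|\le\eps^2/(2\|m_1\|+1)$. Put $q=m_1^++\eta\in Q$ and $A=(\Delta_r(q)=0)$. The payoff $v=I_A(u-m_1)$ satisfies $0\le v\le m_1^-$, so $\ip v{m_1^+}=0$. But $\|v\|>0$ on $A$, since $\|m_1\|>r\ge\|u\|$. By \eqref{pos}, $A$ is null; that is, $\Delta_r(q)>0$.

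Let $m_2$ minimize $J_q$. Then $\Pi m_2^+=\Pi q$, so $\Delta_r(m_2^+)>0$. From $\|m_2^+\|^2=\ip{m_2}q\le\|m_2^+\|\|q\|$ we get $\|m_2^+\|\le\|q\|\le\|m_1\|+1$. Therefore
\[
\|m_2^+-m_1^+\|^2\le\ip{m_2-m_1}{m_2^+-m_1^+}=\ip{m_2-m_1}\eta\le(\|m_2^+\|+\|m_1\|)\|\eta\|\le\eps^2 .
\]
Thus $m_2^+\in X_0$ and $\|m_2^+-m^+\|\le2\eps$, which proves the claim.

Lemma \ref{baire} now gives $q\in X$ with $\Delta_r(q)>0$ for every integer $r\ge1$. Then $J_q$ has no minimizer, a contradiction.
\end{proof}

\begin{remark}
The infimum is finite in both constructions above; in the second this follows from \eqref{V3}. For a payoff space with no rare claims, the two theorems show that (S), (T) and solvability at all arbitrage free prices are equivalent. For general payoff spaces we do not know whether solvability at all arbitrage free prices implies (T) without the local bound of Theorem \ref{thmT}.
\end{remark}

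We now return to $1<p<\infty$ and consider Problem 4.9 of \cite{Guo19} without its constraint $\|x\|_p\le r$.

\begin{problem}\label{P2}
Given a pricing function $\pi$ and $w\in L^0$, find a minimizer of $\rho$ on $G=\{x\in R_\pi:E[x|\F]=w\}$.
\end{problem}

We call $(\pi,w)$ \emph{feasible} if $\rho(x)\in L^0$ for some $x\in G$.

\begin{theorem}\label{ball}
For a risk averse conditional convex risk measure $\rho$ on $\LF p$, the following are equivalent:
\begin{enumerate}[(1)]
\item $\rho$ is coercive on $M_0$;
\item Problem \ref{P2} is solvable for every feasible $(\pi,w)$;
\item Problem \ref{P2} is solvable for every feasible $(\pi,w)$ with $\pi$ arbitrage free.
\end{enumerate}
These conditions imply that $M$ has no rare claims.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). Let $x_0\in G$ have finite risk. The set $\{x\in G:\rho(x)\le\rho(x_0)\}$ is closed and $L^0$--convex. It lies in $w+C_c$ for $c=(\rho(x_0)+w)\vee1$, so it is a.s. bounded by \eqref{levels}. Proposition \ref{min} gives a minimizer on this set, and by locality it is a minimizer on $G$. The implication (2)$\Rightarrow$(3) is clear.

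(3)$\Rightarrow$(1). Suppose that $A=(\bigvee_{x\in C_1}\|x\|_p=\infty)$ is nonnull, and restrict to $A$. Gluing gives $b\in C_1$ with $\|b\|_p>0$. Put $a=b/2$ and $c=\rho(a)/2$. Risk aversion and convexity give $c\in L^0_{++}$. We apply Theorem \ref{asym} to $\rho$ on $M_0$. Condition (i) follows from \eqref{levels}. If $\rho(nx)\le c$ for all $n$, then $\rho(x)\le c/n$ for all $n$, so $x=0$; this is (ii). With the resulting $y$ and $H$, define
\[
r^f\pi(x)=E[x|\F]-\tfrac c2\ip{x-E[x|\F]}y,\qquad w=r^f+\tfrac c2 .
\]
Then $G=w+H$ contains $w+a$, so the pair is feasible. The infimum of $\rho$ on $G$ is $c-w$ and is not attained.

To see that $\pi$ is arbitrage free, let $v\in M_+$ and $e=E[v|\F]$. Put $h=c(v-e)/e$, with $0/0=0$. Then $h\in M_0$ and $h\ge-c$, so $\rho(h)\le c$ and $\ip hy\le1$. Hence $r^f\pi(v)\ge e/2$. Extending $c$ and $y$ by zero off $A$, we obtain a pair that contradicts (3).

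Finally, let $v\in M_+$ with $E[v|\F]=1$. Monotonicity gives $v-1\in C_1$, and H\"older's inequality gives $1\le\|v\|_pP(v>0|\F)^{1/p'}$. So (1) bounds $P(v>0|\F)$ below by an element of $L^0_{++}$ independent of $v$. For general $v\in M_+$, normalize on $(\|v\|_1>0)$ and use $1$ elsewhere.
\end{proof}

\begin{corollary}\label{two}
For $\rho=V_\beta$, Problem \ref{P2} is solvable for all feasible pairs iff $M$ has {\rm(S)}. For $\rho=\rho_\gamma$, it is solvable for all feasible pairs iff $\{x\in M_0:E[e^{x^-}|\F]\le2\}$ is a.s. bounded in $\LF p$, and the solution is then unique. When $p=2$, the latter condition follows from {\rm(S)}.
\end{corollary}

\begin{proof}
Combine Theorem \ref{ball} and Proposition \ref{coer}. Two entropic solutions lie in a common random ball, so they coincide by the uniqueness theorem for the problem with a ball \cite[Theorem 4.12]{Guo19}. The last assertion holds because $E[e^{x^-}|\F]\le2$ implies $\|x^-\|^2\le2$.
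\end{proof}

\begin{remark}
Let $\F$ be trivial and let $M$ be an infinite dimensional sublattice, as proposed in \cite[Remark 4.7]{Guo19}. For $p=2$, Theorem \ref{thmT} solves Problem \ref{P1} at every arbitrage free price. However, $M$ contains infinitely many disjoint nonzero nonnegative payoffs, so it has rare claims. By Theorem \ref{ball}, for \emph{every} risk averse convex risk measure there is a feasible pair with arbitrage free prices for which Problem \ref{P2} has no solution.
\end{remark}

\begin{example}
In the factor model of Proposition \ref{factor}, condition \eqref{twosided} is equivalent to each statement of Theorem \ref{thmS}. Suppose further that $\F$ is trivial, $d=0$ and each $\zeta_n$ has a continuous distribution. Then every nonconstant payoff has a continuous distribution, so there are no rare claims. Hence
\[
\text{Problem \ref{P1} is solvable at all arbitrage free prices}\iff\inf_n\big(\|\zeta_n^+\|\wedge\|\zeta_n^-\|\big)>0 .
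\]
The hypothesis $\sup_nE|\zeta_n|^3<\infty$ used in \cite{CR} implies this condition, since $2\|\zeta_n^\pm\|\ge E|\zeta_n|\ge1/E|\zeta_n|^3$. It is strictly stronger: symmetric $\zeta_n$ satisfy our condition even when their squares are not uniformly integrable.

Finally, let $\zeta_n$ be the standardization of $e^{s_ng_n}$, where $s_n>0$ and the $g_n$ are independent standard normal variables. Since $\zeta_n^-\le(e^{s_n^2}-1)^{-1/2}$, the condition fails if $\{s_n\}$ is unbounded. The standardization of $e^{sg_1}$ is continuous in $s$ as an element of $L^2$ and tends to $g_1$ as $s\downarrow0$. By compactness, the condition holds if $\{s_n\}$ is bounded. So optimal returns exist at all arbitrage free prices iff $\sup_ns_n<\infty$.
\end{example}

\end{document}
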